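# Optimal Finite-Sample Radii for Sinkhorn Distributionally Robust State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sinkhorn distributionally robust state estimator has a certified error whenever its ambiguity set contains the true disturbance distribution. Feng, Li, Ding, Ye and Shang proved such containment for light-tailed distributions with bounded density. With $N$ samples in dimension $d$ and regularization $\epsilon$, their radius contains a term of order $N^{-1/\max\{d/2,2\}}$ and the diverging term $\epsilon\log N$. We prove a guarantee that needs only a finite second moment and finite entropy, both of which are necessary. Our radius is the sum of a closed-form constant, a centered quadratic statistic and a remainder. For fixed $\epsilon$ and in every dimension, the remainder has order $N^{-1+2/k}$ under $k>2$ moments, and order $(\log N)^{2/a}/N$ under an exponential moment of order $a<2$. Both orders are shown to be optimal. We also determine the first two terms of the smallest deterministic radius, with exact constants. The proof uses a stability inequality for entropic transport, in which the distance of the true distribution from a Gaussian offsets the sampling error.

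## I. Introduction

The accuracy of a state estimator depends on the disturbance model used in its design. The Kalman filter [1] takes this model as known, although in practice it is often inferred from a finite record. Distributionally robust optimization (DRO) accounts for this by minimizing the worst expected error over an ambiguity set, such as a Wasserstein ball [2], [3]. Sinkhorn balls add an entropic penalty that restricts the adversary to continuous distributions [4], [5].

Feng et al. [6] combined Sinkhorn balls with system level synthesis (SLS) [7] to obtain a distributionally robust state estimation (DRSE) method. Their Theorem 1 gives a radius at which the ball contains the true distribution with prescribed confidence. Its proof bounds the mutual information of a transport plan by $\log N$ and then applies Wasserstein concentration [8]. The resulting radius inherits the curse of dimensionality and tends to infinity with the sample size.

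Several lines of work bear on this problem. The empirical entropic transport cost converges at rate $N^{-1/2}$ for sub-Gaussian distributions [9]. Unbounded radial costs are treated in [10], and minimax rates in $(N,\epsilon)$ for bounded and sub-Gaussian marginals in [11]. For bounded supports, the bias has order $1/N$ [12], with polynomial dependence on $1/\epsilon$ under further regularity [13]. These estimates are centered at a population cost that depends on the entire unknown distribution. Guo [14] gives a containment radius for a recentered Sinkhorn discrepancy on a known finite support. The guarantees in [15], [16] concern prescribed loss classes and do not assert containment.

At the population level, Zou, Chen, Özgür and Wang [17] showed that, for a given covariance, the Gaussian is the hardest distribution to couple with itself under an information constraint. This explains the limiting constant in our radius, and we do not claim that extremal property as new. Our question is how much must be added when one marginal is an empirical distribution. The contributions are the following.

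- We prove a finite-sample guarantee for every distribution that can belong to a Sinkhorn ball. The radius converges as $N\to\infty$, and the dimension enters neither the power of $N$ nor the power of $\log N$ in its remainder.
- We prove matching lower bounds, which also apply to data-dependent radii. With more than four moments, we identify the smallest deterministic radius up to $o(N^{-1/2})$.
- We establish the underlying stability inequality for unequal marginals. We also give a bound without unspecified constants that is never weaker than the one used in [6].

Section II recalls the design problem and the existing guarantee. Section III states the results, Section IV evaluates them on an example, and Section V concludes. All proofs are in the Appendix.

*Notations:* $\Pi(\mathbb Q,\mathbb P)$ is the set of couplings of two distributions, $\mathbb Q\odot\mathbb P$ is their product, and $\mathbb P_E$ is $\mathbb P$ conditioned on a set $E$. The Kullback–Leibler divergence is ${\rm KL}(\cdot|\cdot)$. For densities, $H^2(q,p)=\int(\sqrt q-\sqrt p)^2\le{\rm KL}(q|p)$. The Euclidean norm is $\|\cdot\|$, the first coordinate vector is $e_1$, and $\phi$ is the density of $\mathcal N(0,I_d)$. Integrals without a specified measure are Lebesgue integrals. Probability over the samples is written $\mathbb P^N$.

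## II. Preliminaries

Consider the system
$$x(t+1)=A_tx(t)+B_tw(t),\qquad y(t)=C_tx(t)+D_tw(t)$$
over a horizon of length $T$. Stack the initial estimation error and the disturbances into $\xi\in\mathbb R^d$, where $d=n_x+Tn_w$. In the SLS parameterization of [6], a causal linear observer corresponds to a closed-loop map $\Phi$ in an affine set. Its error trajectory $\bar e$ satisfies $\|\bar e\|^2=\xi^\top P(\Phi)\xi$ for a matrix $P(\Phi)\succeq0$. The first block of both $\bar e$ and $\xi$ is the initial error.

Let $\hat{\mathbb P}_N$ be the empirical distribution of $N\ge2$ independent samples $\hat\xi_i\sim\mathbb P^\star$. Fix $\epsilon>0$ and a reference measure $\beta=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

**Definition 1 (Sinkhorn ambiguity set, [4]).** Put
$$\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P)=\inf_{\pi\in\Pi(\hat{\mathbb P}_N,\mathbb P)}\Big\{\mathbb E_\pi\|\xi-\xi'\|^2+\epsilon\,{\rm KL}(\pi|\hat{\mathbb P}_N\odot\beta)\Big\}$$
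and $\mathcal D_\epsilon(\hat{\mathbb P}_N,\theta)=\{\mathbb P:\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P)\le\theta\}$. Omitting the entropic term gives the squared Wasserstein distance $\mathcal W$.

The Sinkhorn DRSE problem is
$$J^\star(\theta)=\min_\Phi\ \sup_{\mathbb P\in\mathcal D_\epsilon(\hat{\mathbb P}_N,\theta)}\mathbb E_{\mathbb P}[\xi^\top P(\Phi)\xi].\tag{1}$$
For $\eta\in(0,1)$, we call a possibly data-dependent radius $\theta$ *$\eta$-valid* if
$$\mathbb P^N\{\mathbb P^\star\in\mathcal D_\epsilon(\hat{\mathbb P}_N,\theta)\}\ge1-\eta.$$

Theorem 1 of [6] assumes that $d\ne4$, that $\mathbb E\exp\{\|\xi\|^a\}<\infty$ for some $0<a\neq2$, and that $\mathbb P^\star$ has a density bounded by $b$. Writing $\mu^\star$ and $\Sigma^\star$ for the mean and covariance, it gives the $\eta$-valid radius
$$\theta_N^{\rm W}(\eta)+\epsilon\log N+\epsilon m_0.\tag{2}$$
Here $\theta_N^{\rm W}(\eta)$ has order $N^{-1/\max\{d/2,2\}}$ for fixed $\eta$, and
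$$m_0=\log b+\tfrac12\log\det(2\pi\Sigma)+\tfrac12(\mu^\star)^\top\Sigma^{-1}\mu^\star+\tfrac12{\rm Tr}\{\Sigma^{-1}\Sigma^\star\}.$$

## III. Main Results

### A. Finite-Sample Probabilistic Guarantee

**Assumption 1.** $\mathbb P^\star$ has a finite second moment and a density $p^\star$ with $\int p^\star\log p^\star\le\log b$.

A density bounded by $b$ satisfies the entropy condition. Conversely, if $\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P^\star)$ is finite, then so are the second moment and ${\rm KL}(\mathbb P^\star|\beta)$. Thus Assumption 1, with some $b$, is necessary for any finite radius to be valid.

Write $\Sigma^\star=U{\rm diag}\{s_1,\dots,s_d\}U^\top$ with $U$ orthogonal. Let $\rho_j\in(0,1)$ solve $\epsilon\rho_j=2s_j(1-\rho_j^2)$, that is,
$$\rho_j=\sqrt{1+\Big(\frac{\epsilon}{4s_j}\Big)^2}-\frac{\epsilon}{4s_j}.$$
Define $\Gamma=U{\rm diag}\{1-\rho_1,\dots,1-\rho_d\}U^\top$ and
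$$G_\epsilon=\sum_{j=1}^d\Big[2s_j(1-\rho_j)-\frac\epsilon2\log(1-\rho_j^2)\Big],\qquad\theta_\infty=G_\epsilon+\epsilon m_0,$$
$$F_N=\frac1N\sum_{i=1}^N(\hat\xi_i-\mu^\star)^\top\Gamma(\hat\xi_i-\mu^\star)-{\rm Tr}\{\Gamma\Sigma^\star\}.$$
The constant $G_\epsilon$ is the entropic self-transport cost of $\mathcal N(\mu^\star,\Sigma^\star)$ [18], [19]. The statistic $F_N$ has mean zero.

**Theorem 1.** *There is a constant $C$, depending only on $(\epsilon,\Sigma^\star)$, with the following property. Under Assumption 1, for all $N\ge2$, $\eta\in(0,1)$ and $R\ge0$, the radius*
$$\theta_\infty+F_N+C\left[\frac{(R^2+\log N)\log(3/\eta)}{N}+\int_{\|\xi-\mu^\star\|>R}\|\xi-\mu^\star\|^2\,{\rm d}(\mathbb P^\star+\hat{\mathbb P}_N)\right]\tag{3}$$
*is $\eta$-valid.*

With $R=N^{1/4}$, the radius (3) converges in probability to $\theta_\infty$ under Assumption 1 alone. Rates follow from a tail condition.

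**Assumption 2.** $\mathbb E_{\mathbb P^\star}\Psi(\|\xi\|)\le\psi$, where either $\Psi(t)=t^k$ with $k>2$, or $\Psi(t)=\exp\{t^a\}$ with $a>0$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put*
$$\varrho_N(\eta)=\frac{\log(2/\eta)}{N}\Big(\log N+[\Psi^{-1}(N/\eta)]^2\Big).$$
*For a constant $C$ depending only on $(\epsilon,\mu^\star,\Sigma^\star,\Psi,\psi)$, both of the following radii are $\eta$-valid:*
$$\hat\theta_N(\eta)=\theta_\infty+F_N+C\varrho_N(\eta),\tag{4}$$
$$\theta_N(\eta)=\theta_\infty+C\sqrt{\frac{\log(2/\eta)}N}+C\varrho_N(\eta).\tag{5}$$

**Remark 1.** Under the assumptions of [6], the radius (4) replaces $\epsilon\log N$ in (2) by $G_\epsilon+F_N$. It also replaces the order $N^{-1/\max\{d/2,2\}}$ by $(\log N)^{\max\{1,2/a\}}/N$. It uses the same information about $\mathbb P^\star$ as (2), and it covers the cases $d=4$ and $a=2$.

The smaller radius changes the behavior of the certified estimation error.

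**Corollary 2.** *Under Assumptions 1 and 2, let $\Phi^\star$ solve (1) with radius (4) or (5). With probability at least $1-\eta$,*
$$\mathbb E_{\mathbb P^\star}[\xi^\top P(\Phi^\star)\xi]\le J^\star.$$
*For fixed $\eta$, these radii give $\limsup_NJ^\star<\infty$ almost surely, whereas (2) gives $\liminf_NJ^\star/\log N>0$ almost surely.*

### B. Optimality of the Radius

Let $\mathcal F$ be the class of distributions that have mean $\mu^\star$, covariance $\Sigma^\star$ and a density bounded by $b$, and that satisfy Assumption 2. For exponential $\Psi$, this is the setting of [6]. Let $\theta_N^{\rm opt}(\eta)$ be the infimum of the deterministic radii that are $\eta$-valid for all $\mathbb P^\star\in\mathcal F$.

**Theorem 2.** *Let $\Psi(t)=t^k$ with $k>2$, or $\Psi(t)=\exp\{t^a\}$ with $0<a<2$. Suppose that $\mathcal N(\mu^\star,\Sigma^\star)$ satisfies the density and tail bounds of $\mathcal F$ strictly. Fix $\eta\in(0,1)$.*

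*(i) There is $c>0$ such that, for every sufficiently large $N$, some $\mathbb P^\star\in\mathcal F$ satisfies*
$$\mathbb P^N\left\{\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P^\star)\ge\theta_\infty+F_N+c\,\frac{[\Psi^{-1}(N)]^2}{N}\right\}\ge1-\eta.\tag{6}$$

*(ii) We have $\theta_N^{\rm opt}(\eta)\to\theta_\infty$. If $k>4$ or $\Psi$ is exponential, then*
$$\theta_N^{\rm opt}(\eta)=\theta_\infty+\frac{z_{1-\eta}\,\sigma}{\sqrt N}+o(N^{-1/2}),\qquad\sigma^2=2{\rm Tr}\{(\Gamma\Sigma^\star)^2\},\tag{7}$$
*where $z_{1-\eta}$ is the standard normal quantile.*

Part (i) shows that the remainder in (4) has the optimal order: $N^{-1+2/k}$ in the polynomial case and $(\log N)^{2/a}/N$ in the exponential case. Any data-dependent radius that is $\eta$-valid on $\mathcal F$ must reach the threshold in (6) with probability at least $1-2\eta$ under that distribution.

**Remark 2.** Optimality is meant in the worst case over $\mathcal F$, with $\epsilon$, $\eta$ and $d$ fixed. We do not claim it for $a\ge2$. The constant $C$ depends on $\epsilon$ and on the dimension, and we have not optimized it.

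### C. Stability Around the Gaussian Distribution

We now state the ingredients of Theorem 1. Use the coordinates
$$x={\rm diag}\{s_j^{-1/2}\}U^\top(\xi-\mu^\star).$$
From here on, $x,y,z$ denote points of $\mathbb R^d$. Put
$$M={\rm diag}\{\sqrt{\rho_j}\},\qquad\bar\rho=\max_j\rho_j,\qquad|x|_*^2=\sum_j\frac{\rho_j}{1+\rho_j}x_j^2,$$
and let $\varphi$ be the density of $\mathcal N(0,I-M^2)$. The classical Mehler kernel is
$$K(x,y)=\int\frac{\varphi(z-Mx)\varphi(z-My)}{\phi(z)}\,{\rm d}z.\tag{8}$$
For distributions $\mathbb Q,\mathbb P$ with finite second moments, define
$$\mathcal T(\mathbb Q,\mathbb P)=\inf_{\pi\in\Pi(\mathbb Q,\mathbb P)}\Big\{{\rm KL}(\pi|\mathbb Q\odot\mathbb P)-\int\log K\,{\rm d}\pi\Big\}.$$
Their *smoothed densities* are
$$q(z)=\int\varphi(z-Mx)\,{\rm d}\mathbb Q(x),\qquad p(z)=\int\varphi(z-My)\,{\rm d}\mathbb P(y).$$

**Lemma 1.** *Under Assumption 1, let $\mathbb Q,\mathbb P$ be the images of $\hat{\mathbb P}_N,\mathbb P^\star$ in the new coordinates. Then*
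$$\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P^\star)=\theta_\infty+F_N+\epsilon\,\mathcal T(\mathbb Q,\mathbb P)-\epsilon\Big(\log b-\int p^\star\log p^\star\Big).$$

It therefore suffices to bound $\mathcal T$. In the next two lemmas, $C$ and $N_0$ depend only on $(\epsilon,\Sigma^\star)$.

**Lemma 2.** *If $r\ge1$ and $\mathbb Q,\mathbb P$ are any distributions supported in $\{|x|_*\le r\}$, then*
$$\mathcal T(\mathbb Q,\mathbb P)\le Cr^2H^2(q,p)+Ce^{-r^2}-\tfrac12{\rm KL}(p|\phi).$$

**Lemma 3.** *Let $\delta=(1-\bar\rho)/4$ and $r^2=(1+\delta)\log N$, with $N\ge N_0$. Let $\mathbb P$ be supported in $\{|x|_*\le r\}$, and let $\mathbb Q$ be the empirical distribution of $n\ge1$ independent samples from $\mathbb P$. For each $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
$$nH^2(q,p)\le C\big(\ell+N^{1-\delta/8}\,{\rm KL}(p|\phi)\big).$$

When $n$ is comparable to $N$, the negative term in Lemma 2 absorbs the last term in Lemma 3. Outside the ball of radius $r$, the diagonal value $K(x,x)$ exceeds $N^{1+\delta}$. This outweighs the largest possible entropic cost, $\log N$ per unit mass, so a coarse matching suffices there.

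The same representation yields a bound that remains useful when $\epsilon$ is small.

**Theorem 3.** *Under Assumption 1, for every $\epsilon>0$ and every sample,*
$$\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P^\star)\le\mathcal W(\hat{\mathbb P}_N,\mathbb P^\star)+\epsilon m_0+\min\{\epsilon\log N,\ G_\epsilon+F_N\}.$$

The first entry of the minimum is the estimate used in [6]. Hence $\epsilon\log N$ in (2) may be replaced by this minimum, with $\theta_N^{\rm W}(\eta)$ unchanged.

## IV. Analytical Case Study

Take $n_x=1$, $n_w=2$ and $T=2$, so that $d=5$. Let $\Sigma^\star=I$, $\epsilon=0.9$ and $\eta=0.05$. Then $\rho_j=0.8$, $\Gamma=0.2I$, $G_\epsilon\approx4.30$ and $z_{1-\eta}\sigma\approx1.04$. The table lists the explicit parts of (2) and (7), after subtracting the common term $\epsilon m_0$.

| $N$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| $\epsilon\log N$ | 4.14 | 6.22 | 8.29 | 12.43 |
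| $G_\epsilon+z_{1-\eta}\sigma/\sqrt N$ | 4.40 | 4.33 | 4.31 | 4.30 |

The first row omits $\theta_N^{\rm W}$ and the second omits the $o(N^{-1/2})$ term, so the entries are not themselves certified radii. The leading terms cross at $N=\exp\{G_\epsilon/\epsilon\}\approx119$. This threshold grows as $\epsilon$ decreases or $d$ increases. Below it, $\epsilon\log N$ can be the smaller term, which is why Theorem 3 keeps both.

## V. Conclusion

We proved a finite-sample containment guarantee for Sinkhorn ambiguity sets under the weakest possible integrability conditions. For polynomial tails, and for exponential tails of order $a<2$, the limiting radius is exact and the remainder has optimal order in every dimension. As a consequence, the certified error of the Sinkhorn DRSE stays bounded as data accumulate. We have not determined the optimal dependence of the remainder on $\epsilon$ and $d$.

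## Appendix

In Appendices A–D, the positive constants $C,c$ and the threshold $N_0$ depend only on $(\epsilon,\Sigma^\star)$ and may change from line to line. We use the following standard facts.

**Entropy inequality.** $\int f\,{\rm d}\mathbb Q\le{\rm KL}(\mathbb Q|\mathbb P)+\log\int e^f{\rm d}\mathbb P$.

**Entropic duality [20].** The infimum defining $\mathcal T$ is attained. There are integrable potentials $u,v$ with $\mathcal T=\int u\,{\rm d}\mathbb Q+\int v\,{\rm d}\mathbb P$ and, almost surely,
$$e^{-u(x)}=\int K(x,y)e^{v(y)}{\rm d}\mathbb P(y),\qquad e^{-v(y)}=\int K(x,y)e^{u(x)}{\rm d}\mathbb Q(x).\tag{9}$$
The potentials are bounded when both supports are compact. This result applies because, by (10) below, $-\log K$ is a nonnegative quadratic cost plus integrable functions of each variable.

**Maurey–Pisier inequality [21].** If $X,X'$ are independent standard Gaussian vectors, $f$ is Lipschitz and $\chi$ is convex, then
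$$\mathbb E\chi\big(f(X)-\mathbb Ef(X)\big)\le\mathbb E\chi\big(\tfrac\pi2\nabla f(X)^\top X'\big).$$

**Bousquet's inequality [22], in a weakened form.** Let $Z$ be the supremum of the centered empirical means, based on $n$ independent samples, over a countable class of functions bounded by $1$ in absolute value and with variance at most $t$. With probability at least $1-e^{-\ell}$,
$$Z\le2\mathbb EZ+\sqrt{2t\ell/n}+3\ell/n.$$

### A. Proof of Lemma 1

Gaussian integration in (8) shows that $K(\cdot,y)\phi(\cdot)$ is the density of $\mathcal N(M^2y,I-M^4)$. Using $\epsilon\rho_j=2s_j(1-\rho_j^2)$, we obtain
$$\log K(x,y)=\kappa_0+\frac{|x|_*^2+|y|_*^2}{2}-\frac1\epsilon\sum_js_j(x_j-y_j)^2,\tag{10}$$
where $\kappa_0=-\frac12\sum_j\log(1-\rho_j^2)>0$.

In the original coordinates, $\sum_js_j(x_j-y_j)^2=\|\xi-\xi'\|^2$ and $\frac\epsilon2|x|_*^2=(\xi-\mu^\star)^\top\Gamma(\xi-\mu^\star)$. Since $G_\epsilon=\epsilon\kappa_0+2{\rm Tr}\{\Gamma\Sigma^\star\}$, every coupling satisfies
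$$\mathbb E_\pi\|\xi-\xi'\|^2=G_\epsilon+F_N-\epsilon\int\log K\,{\rm d}\pi.$$
The chain rule gives
$${\rm KL}(\pi|\hat{\mathbb P}_N\odot\beta)={\rm KL}(\pi|\hat{\mathbb P}_N\odot\mathbb P^\star)+{\rm KL}(\mathbb P^\star|\beta),$$
and ${\rm KL}(\mathbb P^\star|\beta)=m_0-\log b+\int p^\star\log p^\star$. Minimizing over $\pi$ proves the lemma. ∎

### B. Proof of Lemma 2

Put $\mathsf D=\max\{{\rm KL}(q|\phi),{\rm KL}(p|\phi)\}$. We prove the bound with last term $-\mathsf D/2$. That statement is symmetric in the two marginals, so we may assume $\mathsf D={\rm KL}(q|\phi)$.

*Step 1: passing to the smoothed densities.* With $u,v$ from (9), define
$${\rm d}\mathbb P^z(y)=\frac{\varphi(z-My)}{p(z)}{\rm d}\mathbb P(y),\qquad g(z)=\log\int e^v{\rm d}\mathbb P^z,\qquad{\rm d}\tilde{\mathbb P}^z=e^{v-g(z)}{\rm d}\mathbb P^z.$$
Let
$$\Delta(z)={\rm KL}(\mathbb P^z|\tilde{\mathbb P}^z)=g(z)-\int v\,{\rm d}\mathbb P^z,\qquad\mathsf E=\int p\Delta\ge0.$$
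Then $\int v\,{\rm d}\mathbb P=\int pg-\mathsf E$. By (8), (9) and Jensen's inequality,
$$u(x)=-\log\int\varphi(z-Mx)\frac{p(z)e^{g(z)}}{\phi(z)}{\rm d}z\le-\int\varphi(z-Mx)\Big(g+\log\frac p\phi\Big)(z)\,{\rm d}z.$$
Integrating against $\mathbb Q$ and adding $\int v\,{\rm d}\mathbb P$ gives
$$\mathcal T(\mathbb Q,\mathbb P)\le\int(p-q)g+{\rm KL}(q|p)-\mathsf D-\mathsf E.\tag{11}$$

*Step 2: the first term of (11).* Differentiation under the integral gives
$$\nabla g(z)=(I-M^2)^{-1}\int My\,{\rm d}(\tilde{\mathbb P}^z-\mathbb P^z)(y).$$
On the supports, $\|My\|\le\sqrt2\,r$. Hence $\|\nabla g(z)\|$ is at most $\Lambda=2\sqrt2\,r/(1-\bar\rho)$ times the total variation distance between $\mathbb P^z$ and $\tilde{\mathbb P}^z$. By Pinsker's inequality, the function $f=(g-\int g\phi)/\Lambda$ satisfies
$$\|\nabla f\|^2\le\min\{1,\Delta/2\}.$$

Apply the Maurey–Pisier inequality with $\chi(t)=e^{t^2/\pi^2}$:
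$$\int e^{f^2/\pi^2}\phi\le\int\big(1-\tfrac12\|\nabla f\|^2\big)^{-1/2}\phi\le1+\frac12\int\|\nabla f\|^2\phi.$$
Since $\phi\le2p+2(\sqrt p-\sqrt\phi)^2$, it follows that
$$\log\int e^{f^2/\pi^2}\phi\le\int\|\nabla f\|^2p+H^2(p,\phi)\le\frac{\mathsf E}2+\mathsf D.$$
The entropy inequality now bounds both $\int f^2p$ and $\int f^2q$ by $2\pi^2(\mathsf D+\mathsf E)$. Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply the Cauchy–Schwarz inequality:
$$\int(p-q)g\le2\sqrt2\,\pi\Lambda\,H(q,p)\sqrt{\mathsf D+\mathsf E}\le\frac{\mathsf D+\mathsf E}2+4\pi^2\Lambda^2H^2(q,p).\tag{12}$$

*Step 3: the second term of (11).* The function $(t\log t-t+1)/(\sqrt t-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log t$ at infinity. Therefore
$${\rm KL}(q|p)\le C\int\big(1+|\log(q/p)|\big)(\sqrt q-\sqrt p)^2.$$
The support condition gives $|\log(q/p)(z)|\le C(r^2+r\|z\|)$. Thus the region $\|z\|\le4r$ contributes at most $Cr^2H^2(q,p)$. On its complement, $p+q\le Ce^{-\|z\|^2/8}$, so the contribution is at most
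$$C\int_{\|z\|>4r}\|z\|^2e^{-\|z\|^2/8}{\rm d}z\le Ce^{-r^2}.$$
Substituting these bounds and (12) into (11) proves the lemma. ∎

### C. Proof of Lemma 3

Define
$$V(z)=\frac1{p(z)}\int\varphi(z-My)^2{\rm d}\mathbb P(y),\qquad\mathsf V=\int V.$$
Computing the variance of $q(z)$ gives $\mathbb E\int(q-p)^2/p\le\mathsf V/n$. This use of $\mathsf V$ is taken from [23].

*Step 1: concentration.* Set $t=36(\mathsf V+\ell)/n$ and
$$Z=\sup\Big\{\int h(q-p):\ |h|\le1,\ \int h^2p\le t\Big\}.$$
The supremum can be restricted to a countable subclass that is dense in $L^2(p)$. It is an empirical process indexed by the functions $y\mapsto\int h(z)\varphi(z-My)\,{\rm d}z$, which are bounded by $1$ and have variance at most $t$. By the Cauchy–Schwarz inequality, $\mathbb EZ\le\sqrt{t\mathsf V/n}\le t/6$. Bousquet's inequality therefore gives $Z\le t$ with probability at least $1-e^{-\ell}$.

Let $L=\int(q-p)^2/(q+p)$, so that $H^2(q,p)\le L$. If $L>t$, then $h=\sqrt{t/L}\,(q-p)/(q+p)$ is admissible and gives $Z\ge\sqrt{tL}>t$. Hence, with probability at least $1-e^{-\ell}$,
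$$nH^2(q,p)\le36(\mathsf V+\ell).\tag{13}$$

*Step 2: a general bound on $\mathsf V$.* Put $r_0^2=(2-2\delta)\log N$ and $r_1^2=(2-\delta)\log N$. On the support of $\mathbb P$,
$$\|My\|^2\le(1+\bar\rho)r^2=(2-4\delta)(1+\delta)\log N\le r_0^2.$$
Consequently,
$$V(z)\le\sup_{|y|_*\le r}\varphi(z-My)\le C\exp\{-\tfrac12(\|z\|-r_0)_+^2\}.$$
This gives $\mathsf V\le C(\log N)^{d/2}$. Since $r_0/(r_1-2)$ tends to a limit below $1$, it also gives $\int_{\|z\|>r_1-2}V\le C$ for $N\ge N_0$.

*Step 3: a better bound near the Gaussian.* Suppose that ${\rm KL}(p|\phi)\le N^{-1+\delta/4}$. We claim that
$$|\log(p/\phi)|\le1\quad\text{on }\{\|z\|\le r_1-1\}.\tag{14}$$
Indeed,
$$\nabla\log(p/\phi)(z)=z-(I-M^2)^{-1}\Big(z-\int My\,{\rm d}\mathbb P^z(y)\Big)$$
has norm at most $Cr$ when $\|z\|\le r_1$. If (14) failed at some point, then $|\log(p/\phi)|\ge1/2$ would hold on a ball of radius $c/r\le1$ around it. On that ball, $\phi\ge cN^{-1+\delta/2}$. Thus
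$${\rm KL}(p|\phi)\ge H^2(p,\phi)\ge cr^{-d}N^{-1+\delta/2},$$
which is a contradiction for $N\ge N_0$.

For every unit vector $h$ and every $w$, we have $\varphi(w)^2\le C\varphi(w+h)$. This follows from $|w+h|^2\le2|w|^2+2|h|^2$ in the norm defining $\varphi$. For $0<\|z\|\le r_1-2$, take $h=z/\|z\|$ and use (14):
$$V(z)\le C\frac{p(z+h)}{p(z)}\le C\frac{\phi(z+h)}{\phi(z)}\le Ce^{-\|z\|}.$$
Together with Step 2, this gives $\mathsf V\le C$.

If instead ${\rm KL}(p|\phi)>N^{-1+\delta/4}$, then Step 2 gives
$$\mathsf V\le C(\log N)^{d/2}\le CN^{1-\delta/8}{\rm KL}(p|\phi).$$
In both cases, (13) proves the lemma. ∎

### D. Proof of Theorem 1

Let $\mathbb Q,\mathbb P$ be as in Lemma 1 and let $\delta,r$ be as in Lemma 3. Put $\ell=\log(3/\eta)$. Choose $C_0$ with $|x|_*\le C_0\|\xi-\mu^\star\|$, and set
$$R_*=\max\{r,C_0R\},\qquad\mathcal B=\{|x|_*\le r\},\qquad\mathcal O=\{|x|_*>R_*\},$$
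$$\tau=\int_{\mathcal O}|x|_*^2\,{\rm d}(\mathbb Q+\mathbb P).$$
By Lemma 1, it suffices to show that, with probability at least $1-3e^{-\ell}$,
$$\mathcal T(\mathbb Q,\mathbb P)\le C(R_*^2\ell/N+\tau).\tag{15}$$

By (10), $-\log K(x,y)\le C(|x|_*^2+|y|_*^2)$. The product coupling thus gives $\mathcal T\le C(R_*^2+\tau)$, which proves (15) when $N<N_0$ or $\ell>N/8$. Assume from now on that $N\ge N_0$ and $\ell\le N/8$.

*Step 1: the central region.* Since $\mathbb P$ has mean zero and identity covariance, $\mathbb P(\mathcal B)\ge1-d/r^2\ge3/4$. Put $t=\min\{\mathbb Q(\mathcal B),\mathbb P(\mathcal B)\}$. By Hoeffding's inequality, $t\ge1/2$ except with probability $e^{-N/8}\le e^{-\ell}$.

Condition on which samples lie in $\mathcal B$. These $n=N\mathbb Q(\mathcal B)$ samples are independent with law $\mathbb P_{\mathcal B}$, and $t\le n/N$. Let $\mathsf D_N$ be the KL divergence of the smoothed density of $\mathbb P_{\mathcal B}$ from $\phi$. By Lemmas 2 and 3, with probability at least $1-2e^{-\ell}$,
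$$t\,\mathcal T(\mathbb Q_{\mathcal B},\mathbb P_{\mathcal B})\le Cr^2\Big(\frac\ell N+N^{-\delta/8}\mathsf D_N\Big)+\frac CN-\frac{\mathsf D_N}4\le\frac{Cr^2\ell}N-\frac{\mathsf D_N}8.\tag{16}$$

*Step 2: the intermediate region.* We use dyadic shells, as in [8]. For each integer $i\ge0$ with $2^ir<R_*$, partition
$$\{2^ir<|x|_*\le\min(2^{i+1}r,R_*)\}$$
into cells $E$, and put $r_E=2^ir$. Choose the cells so that
$$\frac1\epsilon\sum_js_j(x_j-y_j)^2\le\frac\delta8r_E^2\qquad(x,y\in E).$$
By scaling, at most $C$ cells per shell are needed. Hence $\sum_Er_E^2\le CR_*^2$. We also have $\log N\le(1-\delta/2)r_E^2$ and, for $N\ge N_0$, $2\le\delta r_E^2/8$. Thus (10) gives
$$2+\log N-\log K(x,y)\le-\frac\delta4r_E^2\qquad(x,y\in E).\tag{17}$$

*Step 3: a coupling.* Let $\pi'$ be optimal for $\mathcal T(\mathbb Q_{\mathcal B},\mathbb P_{\mathcal B})$, and put $t_E=\min\{\mathbb Q(E),\mathbb P(E)\}$. Define
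$$\pi=t\pi'+\sum_{E:\,t_E>0}t_E\,\mathbb Q_E\odot\mathbb P_E+\pi'',$$
where $\pi''$ is any coupling of the unused parts of $\mathbb Q$ and $\mathbb P$.

Let $w$ and $w_0$ be the densities of $\pi$ and $t\pi'$ with respect to $\mathbb Q\odot\mathbb P$. Each atom of $\mathbb Q$ has mass at least $1/N$, so $0\le w_0\le w\le N$. Therefore
$$w\log w\le w_0\log w_0+(1+\log N)(w-w_0).$$
Since $\mathbb Q(\mathcal B)\mathbb P(\mathcal B)\ge t^2$ and $t\log(1/t)\le1-t$,
$$\int w_0\log w_0\,{\rm d}(\mathbb Q\odot\mathbb P)\le t\,{\rm KL}(\pi'|\mathbb Q_{\mathcal B}\odot\mathbb P_{\mathcal B})+1-t.$$
The measure $\pi-t\pi'$ has mass $1-t$. It follows that
$$\mathcal T(\mathbb Q,\mathbb P)\le t\,\mathcal T(\mathbb Q_{\mathcal B},\mathbb P_{\mathcal B})+\int(2+\log N-\log K)\,{\rm d}(\pi-t\pi').\tag{18}$$

On the matched cells we use (17). For $\pi''$ we bound the integrand by $C(r^2+|x|_*^2+|y|_*^2)$. The sum of the two marginals of $\pi''$ equals $\mathbb Q+\mathbb P$ on $\mathcal O$ and has mass $|\mathbb Q(E)-\mathbb P(E)|$ on each cell. Its mass on $\mathcal B$ is
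$$|\mathbb Q(\mathcal B)-\mathbb P(\mathcal B)|\le\sum_E|\mathbb Q(E)-\mathbb P(E)|+(\mathbb Q+\mathbb P)(\mathcal O).$$
Hence the integral in (18) is at most
$$C\tau+\sum_Er_E^2\Big(C|\mathbb Q(E)-\mathbb P(E)|-\frac\delta4t_E\Big)\le C\tau+C\sum_Er_E^2Y_E,\tag{19}$$
where $Y_E=(\sqrt{\mathbb Q(E)}-\sqrt{\mathbb P(E)})^2$. The last step uses $|\mathbb Q(E)-\mathbb P(E)|=Y_E+2\sqrt{t_EY_E}$ and Young's inequality.

*Step 4: the cell counts.* The binomial Chernoff bound and ${\rm KL}\ge H^2$ give $\mathbb P^N\{NY_E\ge s\}\le2e^{-s}$. Thus $\mathbb Ee^{NY_E/2}\le3$. Apply Jensen's inequality with weights proportional to $r_E^2$, and then Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\sum_Er_E^2Y_E\le\frac{2(\ell+\log3)}N\sum_Er_E^2\le\frac{CR_*^2\ell}N.$$

Combining this with (16), (18) and (19), we obtain, with probability at least $1-3e^{-\ell}$,
$$\mathcal T(\mathbb Q,\mathbb P)\le C(R_*^2\ell/N+\tau)-\mathsf D_N/8.\tag{20}$$
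This implies (15). ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Take $R=C_1\Psi^{-1}(N/\eta)$ with $C_1$ large. Then
$$\mathbb P^\star\{\|\xi-\mu^\star\|>R\}\le\frac\eta{3N},\qquad\int_{\|\xi-\mu^\star\|>R}\|\xi-\mu^\star\|^2{\rm d}\mathbb P^\star\le\frac{CR^2}N.$$
For polynomial $\Psi$, these follow from the bounds $CR^{-k}$ and $CR^{2-k}$. For exponential $\Psi$, Markov's inequality bounds the probability by $\psi e^{-(R/2)^a}\le(\eta/(3N))^2$, and the Cauchy–Schwarz inequality then bounds the integral.

With probability at least $1-\eta/3$, no sample lies farther than $R$ from $\mu^\star$. Theorem 1 at level $\eta/3$ now proves (4), with failure probability at most $2\eta/3$.

For (5), consider the variables
$$(\hat\xi_i-\mu^\star)^\top\Gamma(\hat\xi_i-\mu^\star)\,\mathbf 1\{\|\hat\xi_i-\mu^\star\|\le R\}.$$
They lie in $[0,R^2]$ and have mean at most ${\rm Tr}\{\Gamma\Sigma^\star\}$. Their variance is at most $C$ if $k\ge4$ or $\Psi$ is exponential. Otherwise it is at most $CR^{4-k}\le CR^4/N$. On the event that no sample is truncated, Bernstein's inequality gives
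$$F_N\le C\sqrt{\log(2/\eta)/N}+C\varrho_N(\eta),$$
except with a further probability $\eta/3$. ∎

*Corollary 2.* The error bound holds whenever $\mathbb P^\star$ belongs to the ambiguity set. Since $\mathcal W\le\mathcal W_\epsilon$, any fixed feasible $\Phi_0$ gives
$$J^\star(\theta)\le2\|P(\Phi_0)\|_2\Big(\theta+\frac1N\sum_i\|\hat\xi_i\|^2\Big).$$
For (4) and (5), the right side converges almost surely by the strong law of large numbers.

The product coupling gives $\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathcal N(se_1,\Sigma))\le C(1+s^2)$ for all $s$, almost surely for all large $N$. The ball of radius (2) therefore eventually contains such a Gaussian with $s^2=c\log N$. As $\|\bar e\|^2\ge\xi_1^2$ for every observer, $J^\star\ge c\log N$. ∎

### F. Proof of Theorem 2

*Step 1: a dual lower bound.* For bounded continuous $v$, apply the entropy inequality conditionally on $x$ to the function $v+\log K(x,\cdot)$. This gives
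$$\mathcal T(\mathbb Q,\mathbb P)\ge\mathcal L_v(\mathbb Q,\mathbb P):=\int v\,{\rm d}\mathbb P-\int\log\Big(\int K(x,y)e^{v(y)}{\rm d}\mathbb P(y)\Big){\rm d}\mathbb Q(x).\tag{21}$$

*Step 2: attaining the entropy bound.* Let $\xi$ have a finite Gaussian mixture law in $\mathcal F$ that satisfies the density and tail bounds strictly. Choose $b'<b$ larger than the supremum of its density.

Partition $\mathbb R^d$ into cubes of side $h$. Redistribute the mass $m$ of each cube uniformly over a concentric subcube of volume $m/b'$. This defines a vector $\xi'$ with $\|\xi'-\xi\|\le h\sqrt d$, whose density takes only the values $0$ and $b'$. If $\mu',\Sigma'$ are its mean and covariance, put
$$\xi''=\mu^\star+(\Sigma^\star)^{1/2}(\Sigma')^{-1/2}(\xi'-\mu').$$
As $h\to0$, this affine map tends to the identity, so the single nonzero value of the density of $\xi''$ tends to $b'$. Also $\mathbb E\Psi(\|\xi''\|)\to\mathbb E\Psi(\|\xi\|)$, by domination with $\Psi(2\|\xi\|+1)$.

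Letting $b'\uparrow b$, with $h$ decreasing fast enough, gives vectors $\xi^{(n)}\to\xi$ almost surely. Their laws $\mathbb P^{(n)}$ lie in $\mathcal F$, and their densities satisfy $\int p^{(n)}\log p^{(n)}\to\log b$.

Fix $N$ and take $N$ independent copies of this construction. The function $K(x,\cdot)$ is bounded, locally uniformly in $x$, so $\mathcal L_v$ converges almost surely. So does $F_N$. Lemma 1 and (21) yield
$$\liminf_{n\to\infty}\Big[\mathcal W_\epsilon(\hat{\mathbb P}^{(n)}_N,\mathbb P^{(n)})-\theta_\infty-F_N^{(n)}\Big]\ge\epsilon\,\mathcal L_v(\mathbb Q,\mathbb P)\quad\text{a.s.},\tag{22}$$
where $\mathbb Q,\mathbb P$ refer to the original mixture.

*Step 3: a rare outlier.* Put $\lambda=\eta/2$, $R=\kappa\Psi^{-1}(N)$ and $\omega=\lambda R^2/N$, where $\kappa>0$ is small and fixed. Then $\omega\to0$ and $R^2/\log N\to\infty$. In the standardized coordinates, let $\mathbb P$ be the law of $X+SRe_1$, where
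$$X\sim\mathcal N(0,I-\omega e_1e_1^\top)$$
and $S$ is independent of $X$, equal to each of $\pm1$ with probability $\lambda/(2N)$, and zero otherwise. This law has mean zero and identity covariance.

In the original coordinates, its density is at most $(1-\omega)^{-1/2}$ times the maximum density of $\mathcal N(\mu^\star,\Sigma^\star)$. Its $\Psi$-moment exceeds the Gaussian one by at most
$$o(1)+\frac\lambda N\big[C+\Psi(2\sqrt{s_1}R)\big].$$
The limit superior of this expression is arbitrarily small for small $\kappa$. Hence Step 2 applies for large $N$.

With probability at least $1-\lambda-o(1)>1-\eta$, all standardized samples satisfy $\|x\|^2\le4\log N$. We bound $\mathcal L_v$ on this event.

Write $\rho=\rho_1$. Choose $\iota\in(0,1)$ and $c_*$ such that
$$\frac{\rho^2}2<c_*<\frac{\iota^2\rho^2}{2(1-\rho^2)}.$$
Let $v$ be continuous with values in $[0,c_*R^2]$, equal to $0$ for $|y_1|\le\iota R$, and equal to $c_*R^2$ for $|y_1|\ge(1+\iota)R/2$. Then $\int v\,{\rm d}\mathbb P\ge(c_*-o(1))\omega$.

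Fix $x$ with $\|x\|^2\le4\log N=o(R^2)$. For $|y_1|\ge\iota R$ and large $N$,
$$K(x,y)\le C\exp\Big\{\frac{\|x\|^2}2-\frac{(x_1-\rho y_1)^2}{2(1-\rho^2)}\Big\}\le e^{-c_*R^2}.$$
Moreover, $\phi(x)\int K(x,y)\,{\rm d}\mathbb P(y)$ is a mixture of Gaussian densities with covariance $I-\rho^2\omega e_1e_1^\top$ and means $0,\pm\rho Re_1$. Since $|x_1|\le\rho R/2$, each of these densities is at most $(1-\rho^2\omega)^{-1/2}\phi(x)$. Finally, $\mathbb P\{|y_1|>\iota R\}=O(1/N)=o(\omega)$. Hence
$$\int K(x,y)e^{v(y)}{\rm d}\mathbb P(y)\le(1-\rho^2\omega)^{-1/2}+\mathbb P\{|y_1|>\iota R\}=1+\Big(\frac{\rho^2}2+o(1)\Big)\omega.$$

It follows that $\mathcal L_v\ge(c_*-\rho^2/2-o(1))\omega$ with probability greater than $1-\eta$. Taking $n$ large in (22) proves (i).

*Step 4: the lower bound in (ii).* Apply Step 2 to $\mathcal N(\mu^\star,\Sigma^\star)$ with $v=0$. Here $\mathcal L_0=0$, because $\int K(x,y)\phi(y)\,{\rm d}y=1$. By (22) and Fatou's lemma, every deterministic $\theta$ that is $\eta$-valid on $\mathcal F$ satisfies
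$$\mathbb P^N\{\theta_\infty+F_N>\theta\}\le\eta$$
under Gaussian sampling. In that case $\sqrt NF_N$ converges in distribution to $\mathcal N(0,\sigma^2)$. Therefore
$$\theta_N^{\rm opt}(\eta)\ge\theta_\infty+\frac{z_{1-\eta}\sigma+o(1)}{\sqrt N}.$$
Together with (5), this proves $\theta_N^{\rm opt}(\eta)\to\theta_\infty$.

*Step 5: the upper bound in (7).* Let $k>4$ or let $\Psi$ be exponential. Fix $z'>z_{1-\eta}$ and any sequence $\mathbb P_N^\star\in\mathcal F$. Use (20), with the truncation of Appendix E, at failure level $1/\log N$. Since $\varrho_N(1/\log N)=o(N^{-1/2})$, with probability tending to one,
$$\mathcal W_\epsilon(\hat{\mathbb P}_N,\mathbb P_N^\star)\le\theta_\infty+F_N-\frac\epsilon8\mathsf D_N+o(N^{-1/2}).$$

Every subsequence has a further subsequence along which $\mathsf D_N$ is either bounded away from zero or tends to zero. In the first case, $F_N\to0$ in probability, so the radius $\theta_\infty+z'\sigma/\sqrt N$ has coverage tending to one.

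In the second case, the smoothed densities of $\mathbb P_{\mathcal B}$ converge to $\phi$ in total variation. Divide their characteristic functions by that of $\varphi$, and use that $M$ is invertible. This shows that $\mathbb P_{\mathcal B}$ converges weakly to $\mathcal N(0,I)$. Since $\mathbb P(\mathcal B)\to1$, the laws $\mathbb P_N^\star$ converge weakly to $\mathcal N(\mu^\star,\Sigma^\star)$.

A moment of order greater than four is bounded on $\mathcal F$. Hence the variance of the summands of $F_N$ tends to $\sigma^2$, and Lyapunov's theorem shows that $\sqrt NF_N$ converges in distribution to $\mathcal N(0,\sigma^2)$. The limit inferior of the coverage again exceeds $1-\eta$.

The sequence $\mathbb P_N^\star$ was arbitrary, so $\theta_\infty+z'\sigma/\sqrt N$ is $\eta$-valid on $\mathcal F$ for all large $N$. Letting $z'\downarrow z_{1-\eta}$ proves (7). ∎

### G. Proof of Theorem 3

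Every coupling satisfies ${\rm KL}(\pi|\hat{\mathbb P}_N\odot\mathbb P^\star)\le\log N$. As in [6], the chain rule then gives the bound with $\epsilon\log N$. For the other bound, Lemma 1 reduces the claim to
$$\epsilon\,\mathcal T(\mathbb Q,\mathbb P)\le\mathcal W(\hat{\mathbb P}_N,\mathbb P^\star).$$

With $u,v$ from (9), put
$$a_1(z)=\int\varphi(z-Mx)e^{u(x)}{\rm d}\mathbb Q(x),\qquad a_2(z)=\int\varphi(z-My)e^{v(y)}{\rm d}\mathbb P(y).$$
By (8) and (9), $\int a_1a_2/\phi=1$. Let $(X,Y)$ be a $\mathcal W$-optimal coupling, written in the standardized coordinates. Let $W$ be independent of it with density $\varphi$, and let $\zeta$ be the density of $Z=M(X+Y)/2+W$. Each of the positive variables
$$\frac{e^{u(X)}\varphi(Z-MX)\zeta(Z)}{\varphi(W)a_1(Z)},\qquad\frac{e^{v(Y)}\varphi(Z-MY)\zeta(Z)}{\varphi(W)a_2(Z)},\qquad\frac{a_1(Z)a_2(Z)}{\phi(Z)\zeta(Z)}$$
has mean one. By Jensen's inequality, the logarithm of their product has nonpositive mean. Evaluating that mean gives
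$$\mathcal T(\mathbb Q,\mathbb P)+{\rm KL}(\zeta|\phi)\le\sum_j\frac{\rho_j}{4(1-\rho_j)}\mathbb E(X_j-Y_j)^2.$$
Finally, $\epsilon\rho_j/(4(1-\rho_j))=s_j(1+\rho_j)/2\le s_j$, which proves the claim. ∎
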